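\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Undominated Dividend Strategies: Certain Ruin under Irreducible Risk and a Capital Ceiling in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an insurer who controls investment, liabilities, and dividends, and who may randomize. Her income is a jump diffusion with bounded drift and volatility and with Poisson claims of arbitrary size; the surplus earns no interest. A strategy is efficient if no other strategy improves the present value of its dividends in first-order stochastic dominance. If the insurer's risk is bounded away from zero, we prove that every efficient strategy ends in ruin, with an exponential tail bound for the ruin time that is uniform in the strategy and the initial surplus. In models without jumps, with a convex set of drift--variance pairs and a bounded Sharpe ratio, we further prove that every efficient strategy keeps the surplus below one explicit ceiling. In the Brownian model with non-negative drift, this ceiling is sharp up to an absolute factor.
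\end{abstract}

\noindent\textbf{Keywords}: Jump Diffusion; Optimal Dividend; Ruin; Stochastic Dominance

\section{Introduction}

The best known defect of optimal dividend theory is that its solution ruins the company. In the problem of \cite{definetti}, an insurer maximizes the mean of
\begin{equation}\label{eq:PV}
Y_\infty=\int_{[0,\tau]}e^{-\delta t}\,\dd D_t,
\end{equation}
where $D$ is the cumulative dividend and $\tau$ the ruin time. The optimal strategy keeps the surplus bounded, so that $\tau<\infty$ almost surely; see \cite{jeanblanc} for the Brownian model, \cite{azcue} for the Cram\'er--Lundberg model, and \cite{dutta} for an economic discussion. In this paper, we ask whether any other way of evaluating $Y_\infty$ can avoid this outcome.

The literature has responded to the defect in three ways. First, one may reward survival directly, by a constraint on the ruin probability (\cite{hipp}) or by a value placed on the lifetime (\cite{thonhauser}).

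Second, one may apply a utility function to the dividend \emph{rate}. \cite{jxz} do so for an insurer who also chooses her investment and her liability ratio in a jump-diffusion market. Using the perturbation argument of \cite{herdegen}, they obtain an optimal strategy that is never ruined. Their insurer scales her risk down to zero as her surplus falls.

Third, one may keep $Y_\infty$ and change the attitude toward its risk. \cite{gerber} proposed maximizing $\Eb[U(Y_\infty)]$, a problem recalled in the introduction of \cite{jxz}. For exponential utility in the Brownian model, \cite{grandits} obtain a time-dependent barrier provided an integral equation is solvable, and \cite{eisenberg} estimate the suboptimality of bounded-rate strategies. The closest work to ours is \cite{bauerle}. In discrete time, they bound the optimal surplus for exponential and for power utility, and they show that ruin is certain for exponential utility. Their bounds depend on the utility function.

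We treat all strictly monotone preferences over $Y_\infty$ at once. In the spirit of \cite{dybvig}, we call a strategy \emph{efficient} if it is not strictly dominated in first-order stochastic dominance. Our market contains that of \cite{jxz}, with bounded positions and with the risk-free asset as the unit of account. Randomized strategies are allowed.

We obtain two main results. Theorem \ref{thm:ruin} assumes that the insurer cannot reduce her risk to zero. It shows that every efficient strategy satisfies $\Pb(\tau>t)\le Ce^{-ct}$, with constants that depend only on the market and $\delta$. Hence a strategy that survives with positive probability can be replaced by one that \emph{every} shareholder with a strictly monotone preference over $Y_\infty$ prefers. No condition is placed on the claim size distribution, so the result covers models in which barrier strategies are not optimal even for the mean.

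Theorem \ref{thm:ceiling} concerns models without jumps, with a convex set of drift--variance pairs and a bounded Sharpe ratio. It shows that the surplus of every efficient strategy is at most
\[
83\Big(\bar m/\delta+\sqrt{\bar v/\delta}\Big),
\]
where $\bar m$ and $\bar v$ bound the drift and the variance. Proposition \ref{prop:sharp} shows that this order cannot be improved.

For a concave utility, Jensen's inequality shows that hoarding a large surplus is worse than immediate liquidation. That comparison says nothing about first-order dominance, because liquidation gives up the whole upper tail of $Y_\infty$. We must improve a strategy without lowering the probability of exceeding \emph{any} level. To this end, we pay a dividend early and use the interest saved to delete or slow down a part of the original strategy's path.

The rest of the paper is organized as follows. Section \ref{sec:model} formulates the problem. Section \ref{sec:ruin} proves certain ruin, and Section \ref{sec:ceiling} proves the ceiling. Section \ref{sec:econ} discusses economic consequences and sharpness. Section \ref{sec:con} concludes.

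\section{Problem Formulation}\label{sec:model}

\subsection{The Markets}

The insurer (``she'') chooses an action from a compact metric space $K$. Action $k$ has drift $m(k)$ and variance $v(k)\ge0$, both continuous in $k$. Claims are generated by a Poisson random measure $N$ with intensity $\lambda\,\dd t\,F(\dd \xi)$, where $0\le\lambda<\infty$ and $F$ is a probability measure. The retained part of claim $\xi$ is $\gamma(k,\xi)\ge0$, with $\gamma$ measurable. Under a predictable $K$-valued process $(k_t)$, her cumulative income is
\begin{equation}\label{eq:Z}
Z_t=\int_0^t m(k_r)\,\dd r+\int_0^t\sqrt{v(k_r)}\,\dd W_r-\int_{(0,t]}\int\gamma(k_r,\xi)\,N(\dd r,\dd \xi),
\end{equation}
where $W$ is a Brownian motion. Put $\bar m=\max|m|$ and $\bar v=\max v$. We say that \emph{risk is irreducible} if
\begin{equation}\label{eq:irr}
\underline v:=\inf_{k\in K}\Big\{v(k)+\lambda\int(\gamma(k,\xi)\wedge1)^2F(\dd \xi)\Big\}>0.
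\end{equation}

\begin{remark}\label{rem:jxz}
A singleton $K$ gives the Brownian model, the Cram\'er--Lundberg model, and their sum. In the notation of \cite{jxz} with zero interest, let $k=(\theta,L)$ be the amount invested and the number of policies. Then
\[
m=\mu\theta+(p-\alpha)L,\qquad v=(\sigma\theta-\beta\rho L)^2+\beta^2(1-\rho^2)L^2,\qquad \gamma(k,\xi)=\gamma L,
\]
and \eqref{eq:irr} holds whenever $L$ is bounded away from zero on $K$. A positive interest rate smaller than the discount rate is covered if the position limits grow with the risk-free asset. One takes that asset as the unit of account and reads $\delta$ as the excess discount rate.
\end{remark}

\subsection{The Insurer's Strategies and Wealth Process}

Fix an initial surplus $x\ge0$ and a discount rate $\delta>0$.

\begin{definition}
A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ and a Poisson measure $N$ for that filtration, a predictable action process, and an adapted non-decreasing c\`adl\`ag process $D$ with $D_{0-}=0$. With
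\[
X_t=x+Z_t-D_t,\qquad \tau=\inf\{t:X_t<0\},\qquad Y_t=\int_{[0,t]}e^{-\delta r}\,\dd D_r,
\]
we require that $\Delta D_t\le(x+Z_t-D_{t-})^+$ and that $D$ is constant on $[\tau,\infty)$.
\end{definition}

The filtration may contain extra randomness. Any adapted non-decreasing c\`adl\`ag payment plan gives a strategy: it is executed until the surplus would become negative, and the last payment is cut to the cash available.

Call $t$ \emph{solvent} if $X\ge0$ on $[0,t]$. Then $Y_\infty$ is the supremum of $Y_t$ over solvent times.

\subsection{The Problem}

A strategy with present value $\wt Y_\infty$ \emph{dominates} one with present value $Y_\infty$ if $\Pb(\wt Y_\infty>a)\ge\Pb(Y_\infty>a)$ for all $a$. The dominance is \emph{strict} if the two laws differ. A strategy is \emph{efficient} if no strategy with the same initial surplus strictly dominates it. For example, every maximizer of $\Eb[Y_\infty]$ is efficient.

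\begin{problem}
Can an efficient strategy survive forever, and how much capital can it hold?
\end{problem}

In all lemmas and proofs below, we rescale time so that $\delta=1$. For a finite stopping time $S$, let
\[
\Xi_S=\sup_{t\ge S}\int_{(S,t]}e^{-(r-S)}\,\dd Z_r\ge0 .
\]
Integration by parts gives, for every solvent $t\ge S$,
\begin{equation}\label{eq:wealth}
Y_t\le Y_S+e^{-S}(X_S+\Xi_S)-\int_S^te^{-r}X_r\,\dd r.
\end{equation}
The last term is the interest that shareholders lose on retained capital.

\section{Analysis of Strategies That Hoard Capital}\label{sec:ruin}

Throughout this section we assume \eqref{eq:irr}. For $q\ge0$, put $\varphi(q)=e^{-q^2/\bar v}$ if $\bar v>0$, and $\varphi(q)=0$ if $\bar v=0$. We begin with three estimates.

\begin{lemma}\label{lem:est}
Let $S$ be a finite stopping time.
\begin{enumerate}
\item[(a)] $\Pb(\Xi_S>\bar m+q\mid\Fc_S)\le\varphi(q)$ for $q\ge0$. This part does not use \eqref{eq:irr}.
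\item[(b)] There are a constant $C_0\ge0$ and one strategy with initial surplus $1$ such that $\Pb(Y_\infty>1+q)\ge\varphi(q+C_0)$ for all $q\ge0$.
\item[(c)] For each $C>0$ there are $c,C'>0$ with the following property. If $\zeta\in(0,1]$ is $\Fc_S$-measurable and $S'$ is the first time after $S$ at which $Z-Z_S$ leaves $(-C,\zeta)$, then
\[
\Eb[S'-S\mid\Fc_S]\le C',\qquad \Pb(Z_{S'}-Z_S\le-C\mid\Fc_S)\ge c\,\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Claims are non-negative, the drift contributes at most $\bar m$, and the Brownian part has total quadratic variation at most $\bar v/2$. Apply the exponential martingale inequality.

(b) If $\bar v=0$, take $C_0=0$. Otherwise use a constant action $k$ with $v(k)=\bar v$, and pay out all surplus above $1$. Given $q$, let
\[
B_t=m(k)t+\sqrt{\bar v}\,W_t,\qquad f(t)=2(q+3)(1-e^{-t}),\qquad T=\tfrac12\log(q+3).
\]
Suppose that no claim occurs on $[0,T]$ and that $|B-f|\le1/4$ there. Since $f$ increases, $X$ stays in $[1/2,1]$. Integration by parts gives
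\[
Y_T\ge\int_0^Te^{-t}\,\dd B_t\ge(q+3)(1-e^{-2T})-\tfrac14>1+q.
\]
We have $\int_0^T (f')^2\,\dd t\le2(q+3)^2$. On $\{\sup_{[0,T]}|B|\le1/4\}$, we also have $|\int_0^Tf'\,\dd B|\le(q+3)/2$. By the Cameron--Martin formula, the event above therefore has probability at least
\[
\varphi(q+3)\,e^{-C(q+3)}\,e^{-\lambda T}\,\Pb\Big(\sup_{[0,T]}|B|\le\tfrac14\Big)
\]
for a constant $C$. The last two factors are bounded below by a constant times a negative power of $q+3$. Hence the product is at least $\varphi(q+C_0)$ for a large $C_0$.

(c) Choose $\kappa>0$ with $\kappa^2\underline v/2-\kappa\bar m\ge1$, and let $f(z)=e^{-\kappa z}\wedge e^{\kappa(C+1)}$. Before $S'$, the drift of $f(Z-Z_S)$ is at least
\[
f\cdot\Big(-\kappa\bar m+\frac{\kappa^2v}{2}+\lambda\int\big(e^{\kappa(\gamma\wedge1)}-1\big)\dd F\Big)\ge f\ge e^{-\kappa}.
\]
Since $f$ is bounded, the first claim follows. Let $\pi$ be the conditional probability in the second claim. Optional stopping gives $1\le\pi e^{\kappa(C+1)}+e^{-\kappa\zeta}$, so $\pi\ge c\zeta$.
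\end{proof}

The next proposition is the core of this section. It shows that holding a large surplus for one unit of time, with high probability, is inefficient.

\begin{proposition}\label{prop:hoard}
Let $\delta=1$ and assume \eqref{eq:irr}. There are $x_0<\infty$ and $\varepsilon\in(0,1)$, depending only on the market, such that every strategy with $D_0=0$ and
\begin{equation}\label{eq:hoard}
\Pb(X_t>x_0\text{ for all }t\le1)>1-\varepsilon
\end{equation}
is strictly dominated.
\end{proposition}

\begin{proof}
Put
\[
z=\bar m+C_0+3,\qquad C_1=\bar m+C_0+\sqrt{\bar v}+1,\qquad y^*=x-z.
\]
We choose $x_0\ge z+2$ and $\varepsilon\le1/4$ at the end. No earlier constant depends on them or on $x$. By \eqref{eq:hoard}, $x>x_0$ and so $y^*>0$.

\emph{Step 1: the new strategy.} Let $\wh D$ be the payment plan whose present value at time $t\ge0$ is $Y_t\vee y^*$. It pays $y^*$ at once. With $R_t=e^t(y^*-Y_t)^+$ and $G_t=\int_0^tR_r\,\dd r$, integration by parts gives
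\begin{equation}\label{eq:lead}
x+Z_t-\wh D_t=X_t-R_t+G_t.
\end{equation}
Thus $R$ is the amount paid in advance, and $G$ is the interest saved.

Adjoin to $\Fc_0$ an independent variable $\zeta$, uniform on $(0,1)$, and let
\[
\Gamma=\{X_t>x_0\text{ and }|Z_t|<1\text{ for all }t\le\zeta\}.
\]
On $\Gamma$, the left side of \eqref{eq:lead} is less than $z+1$ for $t\le\zeta$. Hence $R\ge1$ on $[0,\zeta]$, $\wh D_\zeta=y^*$, and $G_\zeta\ge\zeta$. On $\Gamma$, let $S$ be the first time after $\zeta$ at which $Z-Z_\zeta$ leaves $(-C_1,\zeta)$. Off $\Gamma$, let $S=\zeta$. Put
\[
J=\Gamma\cap\{Z_S-Z_\zeta\le-C_1\}.
\]

Now delete the interval $(\zeta,S]$. That is, use the filtration $\Fc_{t+(S-\zeta)1_{\{t\ge\zeta\}}}$, and splice the increments of $(W,N)$ after $S$ onto their paths up to $\zeta$. By the strong Markov property, the spliced processes are a Brownian motion and a Poisson measure for this filtration. The deleted piece is extra randomness, revealed at time $\zeta$.

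The new strategy uses the old actions and the plan $\wh D$ before time $\zeta$. From then on it proceeds as follows.
\begin{itemize}
\item Off $J$, it uses the action $k_{t+S-\zeta}$ and the plan $\wh D_{t+S-\zeta}$.
\item On $J$, if $\bar v>0$, it pays all but one unit of its surplus $z+Z_\zeta$ and starts the strategy of Lemma \ref{lem:est}(b). If $\bar v=0$, it pays everything.
\end{itemize}
Let $\wt Y_\infty$ be its present value. Clearly $\wt Y_\infty\ge y^*$, so it remains to compare the two strategies at the levels $a=y^*+n$ with $n\ge0$.

\emph{Step 2: comparison off $J$.} Since $Z$ has no upward jumps, $Z_{t\wedge S}-Z_{t\wedge\zeta}\le G_t$ for all $t$. By \eqref{eq:lead},
\begin{equation}\label{eq:afford}
x+Z_t-(Z_{t\wedge S}-Z_{t\wedge\zeta})-\wh D_t\ge X_t-R_t.
\end{equation}
The left side is the new surplus, read on the old clock.

Suppose that $Y_\infty>a$, and choose a solvent time $T$ with $Y_T>a$. If $X\ge R$ on $[0,T]$, then off $J$ the new strategy makes all payments of $\wh D$ up to $T$, by \eqref{eq:afford}. None of them is delayed, so $\wt Y_\infty>a$.

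Otherwise let $S_0=\inf\{t:X_t<R_t\}\le T$. Then $R_{S_0}>0$ and $X_{S_0}\le R_{S_0}$, so $Y_{S_0}+e^{-S_0}X_{S_0}\le y^*$. Now \eqref{eq:wealth} forces $\Xi_{S_0}>n$. Lemma \ref{lem:est}(a), applied on $\{S_0<\infty\}$, yields
\begin{equation}\label{eq:loss}
\Pb(Y_\infty>a,\ \wt Y_\infty\le a,\ J^c)\le\varphi(n-\bar m),\qquad n\ge\bar m.
\end{equation}

\emph{Step 3: the old strategy on $J$.} On $J$, define
\[
w=y^*+e^{-\zeta}(z+Z_\zeta)=Y_\zeta+e^{-\zeta}(X_\zeta+G_\zeta).
\]
This is what the new strategy would obtain by liquidating at time $\zeta$. For solvent $t\in[\zeta,S]$, we have $D_t-D_\zeta\le X_\zeta+\zeta$, and hence $Y_t\le w$. For solvent $t>S$, \eqref{eq:wealth} gives
\[
Y_t\le Y_\zeta+e^{-\zeta}(D_S-D_\zeta+X_S+\Xi_S)\le w+e^{-\zeta}(\Xi_S-C_1).
\]
Therefore
\begin{equation}\label{eq:onJ}
Y_\infty\le w+e^{-\zeta}(\Xi_S-C_1)^+\quad\text{on }J.
\end{equation}

Choose $h_0\in(0,1)$ such that $\Pb(\sup_{[0,h_0]}|Z|<1)\ge3/4$ for all action processes. Then $\Pb(\Gamma\mid\zeta)\ge1/2$ on $\{\zeta\le h_0\}$. By Lemma \ref{lem:est}(c),
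\begin{equation}\label{eq:PJ}
\Pb(J,\ \zeta\le h)\ge ch^2/4,\qquad 0<h\le h_0.
\end{equation}

\emph{Step 4: high levels.} We claim that there are constants $n_0\ge0$ and $p_0>0$ such that
\begin{equation}\label{eq:claim}
\Pb(\wt Y_\infty>y^*+n)\ge\Pb(Y_\infty>y^*+n)\ \text{ for } n\ge n_0,\qquad \Pb(\wt Y_\infty>y^*+n_0)\ge p_0.
\end{equation}

Suppose first that $\bar v=0$. Then $\Xi_S\le\bar m$, so $Y_\infty\le w=\wt Y_\infty$ on $J$. Together with \eqref{eq:loss}, this gives the first assertion with $n_0=\bar m$. The second follows from \eqref{eq:PJ}, because $w\ge y^*+e^{-\zeta}(\bar m+2)$.

Now let $\bar v>0$ and $n\ge\max\{z+1,1/h_0\}$. On $J$, put $q=e^\zeta(a-w)=ne^\zeta-z-Z_\zeta\ge0$. By Lemma \ref{lem:est}(a),(b) and \eqref{eq:onJ}, on $J$ we have
\[
\Pb(\wt Y_\infty>a\mid\Fc_S)\ge\varphi(q+C_0),\qquad
\Pb(Y_\infty>a\mid\Fc_S)\le\varphi(q+C_1-\bar m)\le\tfrac12\varphi(q+C_0).
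\]
If $\zeta\le1/(2n)$, then $q+C_0\le n-\bar m-1$. So \eqref{eq:PJ} gives
\[
I(n):=\Eb[\varphi(q+C_0);J]\ge\frac{c}{16n^2}\,\varphi(n-\bar m-1).
\]
Using \eqref{eq:loss}, we obtain
\[
\Pb(\wt Y_\infty>a)-\Pb(Y_\infty>a)\ge\tfrac12I(n)-\varphi(n-\bar m),\qquad \Pb(\wt Y_\infty>a)\ge I(n).
\]
The ratio $\varphi(n-\bar m-1)/\varphi(n-\bar m)$ grows exponentially in $n$, which proves \eqref{eq:claim}.

\emph{Step 5: the remaining levels.} On the event in \eqref{eq:hoard}, \eqref{eq:wealth} gives $Y_\infty\le x+\Xi_0-x_0/2$. Hence
\[
\Pb(Y_\infty>y^*)\le\varepsilon+\Pb(\Xi_0>x_0/2-z).
\]
Take $\varepsilon=\min\{p_0/2,1/4\}$, and take $x_0$ so large that the right side is less than $p_0$ for all action processes. Then $\Pb(\wt Y_\infty>y^*+n)\ge p_0>\Pb(Y_\infty>y^*+n)$ for $0\le n\le n_0$. The dominance is thus proved, and it is strict.
\end{proof}

We now present the first main result.

\begin{theorem}\label{thm:ruin}
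In the model \eqref{eq:Z}, suppose that risk is irreducible in the sense of \eqref{eq:irr}. There are $C,c>0$, depending only on the market and $\delta$, such that every efficient strategy, from every initial surplus, satisfies
\[
\Pb(\tau>t)\le Ce^{-ct},\qquad t\ge0.
\]
In particular, every strategy with $\Pb(\tau=\infty)>0$ is strictly dominated.
\end{theorem}

\begin{proof}
Fix an efficient strategy and $t\ge0$, and let
\[
E=\{t<\tau\}\cap\big\{\Pb(X>x_0\text{ on }[t,t+1]\mid\Fc_t)>1-\varepsilon\big\}.
\]
The construction in Proposition \ref{prop:hoard} is explicit, and its constants do not depend on the initial surplus. We may therefore carry it out on $E$, from time $t$ and surplus $X_t$, with all probabilities conditioned on $\Fc_t$. Off $E$ we change nothing. The conditional law of $Y_\infty$ is then improved on $E$, and its conditional mean strictly increases there. Efficiency forces $\Pb(E)=0$.

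So on $\{t<\tau\}$, the surplus enters $(-\infty,x_0]$ during $[t,t+1]$ with conditional probability at least $\varepsilon$. Apply Lemma \ref{lem:est}(c) at the entrance time, with $C=x_0+1$ and $\zeta=1$. By Markov's inequality, ruin follows within a further time $T_1=2C'/c$ with probability at least $c/2$. Thus
\[
\Pb(\tau>t+1+T_1)\le(1-\varepsilon c/2)\,\Pb(\tau>t),
\]
and iteration completes the proof.
\end{proof}

\section{A Universal Ceiling in Diffusion Models}\label{sec:ceiling}

Proposition \ref{prop:hoard} limits how long a large surplus can be held. Without jumps, we show that it is never held at all. In this section we drop \eqref{eq:irr} and assume instead that
\begin{equation}\label{eq:diff}
\lambda=0,\qquad \Theta_0:=\{(m(k),v(k)):k\in K\}\text{ is convex},\qquad m\le\Lambda\sqrt v\ \text{ for some }\Lambda<\infty.
\end{equation}
This holds in the Brownian model. It also holds in the jump-free model of Remark \ref{rem:jxz} if mixed actions are allowed, that is, if $K$ is replaced by the probability measures on $K$ and $(m,v)$ is averaged.

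We measure money in units of $\bar m/\delta+\sqrt{\bar v/\delta}$, so that $\delta=1$, $|m|\le1$, and $v\le1$. The case $\bar m=\bar v=0$ is trivial.

\subsection{Notations}

It is convenient to let the insurer slow down time. Put $\Theta=\{\beta\vartheta:0\le\beta\le1,\ \vartheta\in\Theta_0\}$, which is compact and convex. An \emph{extended strategy} from the state $(s,x,y)$ is a pair $(Z,D)$ on $[s,\infty)$ with the following properties:
\begin{itemize}
\item $Z_s=0$ and $\dd Z=m_r\,\dd r+\dd M$, where $M$ is a continuous martingale, $\dd\langle M\rangle=v_r\,\dd r$, and $(m_r,v_r)\in\Theta$;
\item $D$ is adapted, non-decreasing and c\`adl\`ag, $D_{s-}=0$, and $X=x+Z-D\ge0$ at all times.
\end{itemize}
We set $Y_t=y+\int_{[s,t]}e^{-r}\,\dd D_r$.

A strategy with $Z$ stopped at ruin is an extended strategy. Conversely, every extended strategy from $(0,x,0)$ is dominated by a strategy. Indeed, write $(m_r,v_r)=\beta_r\vartheta_r$ measurably and pass to the clock $\int_0^t\beta_r\,\dd r\le t$. No payment is delayed, and the new drift and variance lie in $\Theta_0$. Measurable selection and martingale representation give the form \eqref{eq:Z}. If the new clock is bounded, we continue afterwards without dividends.

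Call $U$ \emph{regular} if it is Lipschitz on $[0,\infty)$ with $0<l_0\le U'\le l_1$ a.e. Fix such a $U$; it need not be concave. Let $V(s,x,y)$ be the supremum of $\Eb[U(Y_\infty)]$ over extended strategies. By \eqref{eq:wealth} and Lemma \ref{lem:est}(a),
\begin{equation}\label{eq:bound}
U(y)\le V(s,x,y)\le U(y)+l_1e^{-s}(x+2).
\end{equation}
The following facts are standard; compare \cite{haussmann}.

\begin{lemma}\label{lem:dpp}
\begin{enumerate}
\item[(a)] The laws of $Y_\infty$ attainable from a given state form a convex, weakly compact set with a uniform Gaussian tail. In particular, optimal extended strategies exist.
\item[(b)] $V$ is continuous, its difference quotients in $y$ lie in $[l_0,l_1]$, and
\begin{equation}\label{eq:pay}
V(t,x+a,y)\ge V(t,x,y+ae^{-t})\ge V(t,x,y)+l_0ae^{-t},\qquad a\ge0.
\end{equation}
\item[(c)] Along any extended strategy, $V(t,X_t,Y_t)$ is a supermartingale with mean at most $V(s,x,y)$, and it is at least $\Eb[U(Y_\infty)\mid\Fc_t]$. Along an optimal one, it is a martingale with mean $V(s,x,y)$.
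\end{enumerate}
\end{lemma}

\begin{proof}
(a) An initial coin toss gives convexity. Put $A=Z-M$. The processes $A$ and $\langle M\rangle$ are uniformly Lipschitz. By \eqref{eq:wealth}, $Y_\infty$ has a uniform Gaussian tail and $\Eb[Y_\infty-Y_t]\to0$ uniformly. So the laws of $(A,M,\langle M\rangle,\dd Y)$ are tight, where $\dd Y$ is regarded as a finite measure on $[s,\infty)$.

The defining properties pass to weak limits. The increments of $(A,\langle M\rangle)$ over $[r,r']$ remain in $(r'-r)\Theta$. The martingale property of $M$ and $M^2-\langle M\rangle$ in the joint filtration, and the inequality $X\ge0$, hold at times where the limiting $Y$ is a.s.\ continuous. They extend to all times by right-continuity.

(b) The inequalities follow by shifting $y$ and by paying $a$ at once. Shifting a strategy in time by $h$ multiplies $Y_\infty-y$ by $e^{-h}$, so $V$ is locally Lipschitz in $t$.

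For continuity in $x$, take a strategy from $x+\eta$. Follow it from $x$ until its surplus first falls to $\eta$ or below, cut the last payment, and stop. The remainder is an extended strategy from surplus $\eta$ that is idle until that time. It is thus enough to show that the expected discounted dividends from $\eta$ tend to zero uniformly as $\eta\downarrow0$. A Girsanov change with the bounded kernel $m_r^+/\sqrt{v_r}$ (zero where $v_r=0$) makes $Z$ a supermartingale up to a fixed time $T$. Under the new measure, $D_T$ has mean at most $\eta$. So $D_T\to0$ in probability, uniformly over strategies, and the tail bounds in (a) finish the argument.

(c) Conditionally on $\Fc_t$, the continuation is an extended strategy from $(t,X_t,Y_t)$. This gives the lower bound. It also reduces the supermartingale property to $\Eb[V(t,X_t,Y_t)]\le V(s,x,y)$. For this inequality, round $(X_t,Y_t)$ down to a countable grid, continue with an optimal strategy from the grid point, and refine the grid using (b). The last assertion follows from the other two.
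\end{proof}

For $z\ge0$ and $y\le y^*$, put $R=e^t(y^*-y)$. By Lemma \ref{lem:dpp}(b), there is a unique $u=u(t,z;y,y^*)\in[0,R]$ such that
\begin{equation}\label{eq:u}
V(t,z+R,y)=V(t,z+u,y^*),
\end{equation}
and $u$ is continuous. It is the extra capital that compensates the insurer for paying the lump sum $R$ when this leaves her with $z$. The payment is optimal exactly when $u=0$. By \eqref{eq:pay}, $u$ is non-increasing in $y$.

\subsection{Three Lemmas}

We first show that a richer insurer needs less compensation. The proof runs two independent copies until they meet, an idea taken from \cite{karlin}.

\begin{lemma}\label{lem:cross}
The function $u$ is non-increasing in $z$. Moreover, for $y\le y'\le y^*$,
\[
u(t,z;y,y^*)\le u(t,z;y,y')+u(t,z;y',y^*).
\]
\end{lemma}

\begin{proof}
We claim that, for $a\ge0$ and $0\le z_1\le z_2$,
\begin{equation}\label{eq:cross}
V(t,z_1+a,y)<V(t,z_1,y^*)\quad\Longrightarrow\quad V(t,z_2+a,y)\le V(t,z_2,y^*).
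\end{equation}
Suppose not. Then $a>0$ and $z_1<z_2$. Take independent extended strategies, number 1 from $(t,z_1,y^*)$ and number 2 from $(t,z_2+a,y)$, such that
\[
\Eb[U(Y^1_\infty)]>V(t,z_1+a,y),\qquad \Eb[U(Y^2_\infty)]>V(t,z_2,y^*).
\]
By postponing payments slightly, we may assume that both pay only at the times $t_j=t+jh$, $j\ge1$, for some $h>0$. Put $a_r=a+D^1_r-D^2_r$ and $N^i_r=\Eb[U(Y^i_\infty)\mid\Fc^i_r]$. Then $N^i_r\le V(r,X^i_r,Y^i_r)$. Define
\[
F^1_r=N^1_r-V(r,X^1_r+a_r,Y^2_r),\qquad F^2_r=N^2_r-V(r,X^2_r-a_r,Y^1_r).
\]
The gap $X^2_r-a_r-X^1_r=z_2-z_1+Z^2_r-Z^1_r$ is continuous. Let $S$ be the first time at which the gap vanishes or $a_r\le0$. Let $\Pi_r=(F^1_r)^+(F^2_r)^+$ for $r<S$, and $\Pi_r=0$ otherwise.

We show that $\Eb[\Pi_{t_j}]\ge\Eb[\Pi_{t_{j-1}}]$. Condition on the joint past at $t_{j-1}<S$. Until the payments at $t_j$, the quantities $a_r,Y^1_r,Y^2_r$ are frozen. Stop $X^2-a_r$ if it reaches zero, which cannot happen before the gap vanishes. By Lemma \ref{lem:dpp}(c), $F^1$ and $F^2$ are then independent submartingales. So $(F^1)^+(F^2)^+$ is a submartingale. It is zero when the gap vanishes, because then $F^1+F^2\le0$.

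At $t_j$, make the payment of strategy 1 first. Then make that of strategy 2, but stop if $a_r$ reaches zero. By \eqref{eq:pay}, neither operation decreases $F^1$ or $F^2$, and $N^i\le V(t_j,X^i,Y^i)$ holds at all intermediate states. If $a_r$ reaches zero, then $F^1>0$ would require $Y^1>Y^2$, and $F^2>0$ would require $Y^2>Y^1$. So the product is zero in that case too.

It follows that $\Eb[\Pi_{t_j}]\ge\Eb[\Pi_t]\ge\Eb[F^1_t]\,\Eb[F^2_t]>0$ for all $j$. On the other hand, for $r<S$, \eqref{eq:bound} gives
\[
F^1_r+F^2_r\le V(r,X^2_r,Y^2_r)-U(Y^2_r)\le l_1e^{-r}(X^2_r+2).
\]
Hence $\Eb[\Pi_r]\le l_1^2e^{-2r}\Eb[(X^2_r+2)^2]\to0$. This contradiction proves \eqref{eq:cross}.

If $u(t,z_1;y,y^*)<c\le R$, apply \eqref{eq:cross} to $z_1+c$, $z_2+c$ and $a=R-c$. This gives $u(t,z_2;y,y^*)\le c$, and monotonicity follows. Finally, let $R'=e^t(y^*-y')$ and $u_1=u(t,z+R';y,y')$. Applying \eqref{eq:u} twice gives $u(t,z;y,y^*)=u_1+u(t,z+u_1;y',y^*)$. Monotonicity now yields the stated inequality.
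\end{proof}

Next comes the perturbation. Given an extended strategy from $(s,z+e^s(y^*-y),y)$, put
\begin{equation}\label{eq:H}
R_r=e^r(y^*-Y_r),\qquad H_r=X_r-R_r=z+Z_r-\int_s^rR_w\,\dd w.
\end{equation}
The process $H$ is continuous. By \eqref{eq:pay} and \eqref{eq:u},
\begin{equation}\label{eq:cases}
V(r,X_r,Y_r)\le
\begin{cases}
V(r,H_r+R_r^+,y^*)&\text{always},\\
V\big(r,H_r+u(r,H_r;y,y^*),y^*\big)&\text{if }H_r\ge0.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:pert}
Let $\psi(r,h)\ge0$ be of class $C^{1,2}$, and let $c\ge0$. Let $g\ge0$ be bounded, adapted, c\`adl\`ag and non-increasing, and let $S\ge s$ be a bounded stopping time. Evaluating $\psi$ and its derivatives at $(r,H_r)$, put
\[
\wt X=H+g\psi+c,\qquad \alpha=1+g\psi_h,\qquad Q=\alpha R-\alpha(1-\alpha)-g\big(\psi_r+\tfrac12\psi_{hh}^+\big).
\]
Suppose that $\wt X_s$ is constant, that $\wt X\ge0$ on $[s,S]$, and that $0\le\alpha\le1$ and $Q\ge0$ on $[s,S)$. Then
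\[
V(s,\wt X_s,y^*)\ge\Eb[V(S,\wt X_S,y^*)]+l_0\,\Eb\int_s^Se^{-r}Q_r\,\dd r.
\]
\end{lemma}

\begin{proof}
Up to time $S$, let $\dd\wt Z=\alpha^2m_r\,\dd r+\alpha\,\dd M$. Its drift and variance are $\alpha^2(m_r,v_r)\in\Theta$. By It\^o's formula, $\wt D=\wt X_s+\wt Z-\wt X$ satisfies
\[
\dd\wt D=\Big(\alpha R-\alpha(1-\alpha)m_r-g\big(\psi_r+\tfrac12v_r\psi_{hh}\big)\Big)\dd r-\psi\,\dd g\ge Q\,\dd r.
\]
So $(\wt Z,\wt D)$, frozen after $S$, is an extended strategy from $(s,\wt X_s,y^*)$ with surplus $\wt X$. Apply Lemma \ref{lem:dpp}(b),(c).
\end{proof}

We will use the following bound. If $R\ge0$ and $1/2\le\alpha\le1$, then
\begin{equation}\label{eq:Q}
Q\ge R/2-g\,\Hc\psi,\qquad\text{where }\ \Hc\psi=\psi_r+\tfrac12\psi_{hh}^+ +|\psi_h|.
\end{equation}

The third lemma says that any optimal payment, however small, makes a lump sum optimal at an earlier time and a higher surplus.

\begin{lemma}\label{lem:prop}
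Let $s\le r_0\le s+1$ and $y<y'$. Suppose that, for an optimal extended strategy from $(r_0,x,y)$, the event
\[
E=\{\text{for some }r\le s+1,\ Y_r\ge y'\text{ and }x+Z\le b\text{ on }[r_0,r]\}
\]
has positive probability. Then $u(s,b+7;y,y')=0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{eq:back}
u(s,z+6;y_*,y^*)\le u(t,z;y_*,y^*)
\end{equation}
whenever $s\le t\le s+1$, $z\ge0$, and $0\le y^*-y_*\le e^{-s-3}/4$.

Take a convex $C^2$ function $\chi$ with $\chi=0$ on $[0,1/50]$, $\chi'=2$ on $[1/25,\infty)$, and $\chi''\le200$. Let
\[
\psi(r,h)=\chi(\omega),\qquad \omega=e^{z-h+2(s+1-r)}.
\]
On $[s,s+1]\times[z,\infty)$, we have $-2e^2\le\psi_h\le0$ and $\Hc\psi\le\omega^2\chi''(\omega)/2\le4/25$. Also $\psi(r,z)\ge1$ and $\psi(s,z+6)=0$.

Apply Lemma \ref{lem:pert} to an optimal strategy from $(s,z+6+e^s(y^*-y_*),y_*)$, with
\[
g_r=e^{s+1}(y^*-Y_r)^+,\qquad c=u(t,z;y_*,y^*),\qquad S=t\wedge\inf\{r:Y_r\ge y^*\text{ or }H_r=z\}.
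\]
Before $S$, we have $\alpha\ge1/2$ and $R\le g\le eR$. So $Q\ge0$ by \eqref{eq:Q}. At time $S$, either $\wt X_S\ge H_S+R_S^+$, or else $S=t$ and $\wt X_S\ge H_t+u(t,H_t;y_*,y^*)$ by Lemma \ref{lem:cross}. By \eqref{eq:cases}, $V(S,X_S,Y_S)\le V(S,\wt X_S,y^*)$ in both cases. Since $\wt X_s=z+6+c$, taking expectations proves \eqref{eq:back}.

\emph{Step 2.} Let $t=s+1$, $\eta=(y'-y)/n$, $y_j=y+j\eta$, and $T_j=\inf\{r:Y_r\ge y_j\}$. Let $Y^n$ be $Y$ rounded down to the grid $\{y_j\}$ while $Y<y'$, and let $Y^n=Y$ afterwards. Use the same income $Z$, the payments given by $Y^n$, and the initial surplus $x+\eta e^t$. For $r\le t$, the resulting surplus is
\[
X^n_r=X_r+\eta e^t+e^r(Y_r-Y^n_r)-\int_{r_0}^re^w(Y_w-Y^n_w)\,\dd w\ \ge\ X_r+e^r(Y_r-Y^n_r).
\]
So this is an extended strategy up to time $t$, and $V(t,X^n_t,Y^n_t)\ge V(t,X_t,Y_t)$.

On $\{T_j\le t\}$, it raises $Y^n$ from $y_{j-1}$ to $y_j$ by a lump sum at time $T_j$. Let $z_j$ be the surplus left by this lump sum, and let $\ell_j$ be the amount by which it lowers $V$. By \eqref{eq:pay} and \eqref{eq:u},
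\[
\ell_j\ge l_0e^{-t}\,u(T_j,z_j;y_{j-1},y_j).
\]
Apply optional sampling between $T_{j-1}\wedge t$ and $T_j\wedge t$ to the strategy with $Y^n$ capped at $y_{j-1}$. Apply it also between $T_n\wedge t$ and $t$ without a cap. Summing gives
\[
\sum_{j=1}^n\Eb[\ell_j;T_j\le t]\le V(r_0,x+\eta e^t,y)-V(r_0,x,y)=:\epsilon_n\to0.
\]
For large $n$, we have $T_j\le t$ and $z_j\le b+1$ on $E$, for all $j$. By Lemma \ref{lem:cross} and \eqref{eq:back}, on $E$,
\[
u(s,b+7;y,y')\le\sum_ju(s,b+7;y_{j-1},y_j)\le\sum_ju(T_j,z_j;y_{j-1},y_j)\le\frac{e^t}{l_0}\sum_j\ell_j.
\]
The left side is therefore at most $e^t\epsilon_n/(l_0\Pb(E))$. Let $n\to\infty$.
\end{proof}

\subsection{Main Results}

\begin{proposition}\label{prop:ceiling}
Under \eqref{eq:diff} and the normalization above, $u(s,z;y,y')=0$ for every regular $U$, all $s\ge0$, all $y\le y'$, and all $z\ge83$.
\end{proposition}

\begin{proof}
\emph{Step 1: $u\le3$, however large the lump sum.} Take an optimal strategy as in \eqref{eq:H}. Apply Lemma \ref{lem:pert} with
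\[
g=1,\qquad c=0,\qquad \psi(h)=\log(1+e^{h+2})-h,\qquad S=n\wedge\inf\{r:R_r\le2\}.
\]
Here $\wt X\ge(H+2)^+$, $0<\alpha<1$, and $\psi_{hh}=\alpha(1-\alpha)$. So $Q\ge\alpha(R-3/2)\ge0$ before $S$.

If $R_S\le2$, then $V(S,X_S,Y_S)\le V(S,\wt X_S,y^*)$ by \eqref{eq:cases}. Otherwise $S=n$ and $Y_n<y^*$. By \eqref{eq:bound}, the same inequality then holds up to an error $l_1e^{-n}(X_n+2)$, whose mean tends to zero. Since $\wt X_s\le z+3$, we obtain $u\le3$.

\emph{Step 2: an optimal payment occurs at bounded surplus.} Fix $s$ and $y$, and put $y^*=y+14e^{-s}$. Write $u(r,h)=u(r,h;y,y^*)$. On $[s,s+1]\times[0,\infty)$, let
\[
\psi(r,h)=6(r-s)+6\big((1-h/36)^+\big)^3.
\]
Then $-1/2\le\psi_h\le0$ and $\Hc\psi<7$.

Since $u$ is non-increasing in $h$, the function $u-\psi$ attains its maximum $c$ at a point $(r_0,h_0)$ with $h_0\le36$. We have $c\ge u(s,36)\ge0$. By Step 1, $u-\psi<0$ when $r=s+1$ or $h=0$. Hence $r_0<s+1$ and $h_0>0$.

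Take an optimal strategy from $(r_0,x,y)$, where $x=h_0+e^{r_0}(y^*-y)$. Let
\[
S=(s+1)\wedge\inf\{r:H_r\notin(0,37)\}>r_0.
\]
Suppose that $Y_S=y$ almost surely. Then $R\ge14$ up to $S$, so Lemma \ref{lem:pert} applies with $g=1$, and $Q>0$ by \eqref{eq:Q}. By the choice of $c$, we have $\wt X_{r_0}=h_0+u(r_0,h_0)$ and $\wt X_S\ge H_S+u(S,H_S)$. Therefore
\[
V(r_0,x,y)=V(r_0,\wt X_{r_0},y^*)>\Eb[V(S,\wt X_S,y^*)]\ge\Eb[V(S,X_S,Y_S)]=V(r_0,x,y),
\]
which is absurd. So $\Pb(Y_S>y)>0$.

\emph{Step 3.} By \eqref{eq:H}, $x+Z_r\le H_r+e^r(y^*-y)\le37+14e<76$ up to time $S$. Lemma \ref{lem:prop} gives $u(s,83;y,y')=0$ for all $y'>y$ close enough to $y$. This holds for every $y$. Continuity and the subadditivity in Lemma \ref{lem:cross} extend it to all $y'\ge y$, and monotonicity extends it to all $z\ge83$.
\end{proof}

An efficient strategy need not maximize any regular utility. However, the constant above does not depend on $U$, and this lets us reach every efficient strategy.

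\begin{theorem}\label{thm:ceiling}
In the model \eqref{eq:Z}, suppose that \eqref{eq:diff} holds. Then every efficient strategy satisfies, almost surely,
\[
X_t\le83\Big(\frac{\bar m}{\delta}+\sqrt{\frac{\bar v}{\delta}}\Big)\qquad\text{for all }0\le t<\tau.
\]
\end{theorem}

\begin{proof}
Consider a strategy that violates the bound, and stop $Z$ at ruin. By right-continuity, there are $s\ge0$ and $d>0$ such that $E=\{X_s>83+d\}$ has positive probability. On $E$, put $y^*=Y_s+de^{-s}$, define $R$ and $H$ as in \eqref{eq:H}, and let
\[
S=(s+1)\wedge\inf\{r\ge s:Y_r\ge y^*\text{ or }H_r=83\},\qquad G=\int_s^SR_r\,\dd r>0.
\]
Off $E$, put $S=s$ and $G=0$.

Modify the strategy on $E$ by paying an extra $d$ at time $s$, nothing on $(s,S)$, and $G$ at time $S$. The resulting state is $(S,H_S,y^*+e^{-S}G)$. Proposition \ref{prop:ceiling} and \eqref{eq:cases} give $V(S,X_S,Y_S)\le V(S,H_S,y^*)$ on $E$. So by Lemma \ref{lem:dpp}, every regular $U$ with $U'\ge1$ satisfies
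\begin{equation}\label{eq:gap}
V(0,x,0)\ge\Eb[U(Y_\infty)]+g_0,\qquad g_0:=\Eb[e^{-S}G]>0.
\end{equation}
Note that $g_0$ does not depend on $U$.

Let $f(a)=\Pb(Y_\infty>a)$. By Lemma \ref{lem:dpp}(a), the survival functions attainable from $(0,x,0)$ form a convex compact subset of $L^1(0,\infty)$. Let $f_n$ maximize
\[
\wt f\ \longmapsto\ \int_0^\infty\wt f\,\dd a-n\int_0^\infty\big((f-\wt f)^+\big)^2\,\dd a
\]
over this set. The first-order condition says that $f_n$ is optimal for the regular utility with $U_n'=1+2n(f-f_n)^+$. So \eqref{eq:gap} gives
\[
\int_0^\infty(f_n-f)\,\dd a-2n\int_0^\infty\big((f-f_n)^+\big)^2\,\dd a\ge g_0.
\]
Any limit point $f_\infty$ of $(f_n)$ therefore satisfies $f_\infty\ge f$ and $\int(f_\infty-f)\,\dd a\ge g_0$. It belongs to an extended strategy, which is in turn dominated by a strategy. Hence the given strategy is not efficient.
\end{proof}

\section{Economic Analysis}\label{sec:econ}

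\subsection{Preferences and Solvency}

Call a criterion \emph{strictly monotone} if it depends only on the law of $Y_\infty$ and strictly increases under strict dominance. When finite, $\Eb[U(Y_\infty)]$ is such a criterion for every strictly increasing $U$, whether concave, conv, or S-shaped. So is rank-dependent utility with a strictly increasing utility and probability weighting.

\begin{corollary}
Consider an optimal strategy for a strictly monotone criterion, possibly under any family of constraints $\Pb(Y_\infty\ge a_i)\ge p_i$. Under \eqref{eq:irr}, it satisfies the bound of Theorem \ref{thm:ruin}. Under \eqref{eq:diff}, it satisfies the bound of Theorem \ref{thm:ceiling}.
\end{corollary}

\begin{proof}
A strictly dominating strategy would satisfy the constraints and have a higher value. So the given strategy is efficient.
\end{proof}

Condition \eqref{eq:irr} cannot be dropped from Theorem \ref{thm:ruin}. In the proportional reinsurance model of \cite{hojgaard}, the strategy that maximizes $\Eb[Y_\infty]$ retains a risk proportional to the surplus near zero. It is efficient and is never ruined. Thus even a risk-neutral insurer can be solvent forever if she may scale her business down, as the insurer of \cite{jxz} may. With a minimum volume of business in the model of Remark \ref{rem:jxz}, no strictly monotone preference over $Y_\infty$ achieves this.

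\subsection{The Size of the Ceiling}

In the Brownian model with drift $\mu>0$, the risk-neutral barrier grows only like $(\sigma^2/\mu)\log(1/\delta)$ as $\delta\downarrow0$. Our ceiling is much larger, and the next result shows that it has to be.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c_0>0$ with the following property. If $Z_t=\mu t+\sigma W_t$ with $\mu\ge0$ and $\sigma>0$, then for some initial surplus there is an efficient strategy with
\[
\Pb\Big(X_0\ge c_0\big(\mu/\delta+\sigma/\sqrt\delta\big)\Big)>0.
\]
\end{proposition}

\begin{proof}
By scaling, let $\delta=\sigma=1$. For $\eta>0$, consider the strategy that waits until $X_t=(x+\eta)e^t$ and then pays everything. Say that a strategy \emph{succeeds} if $Y_\infty\ge x+\eta$. By Lemma \ref{lem:dpp}(a), we may maximize the mean among the strategies that dominate the waiting strategy. The maximizer is efficient and succeeds with at least the same probability.

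Suppose that the maximizer has $X_0\le b$ almost surely. Then it can succeed only if $Z$ reaches $\eta$ before falling below $-b$.

If $\mu\ge7$, take $x=\mu/4$ and $\eta=1/\mu$. The waiting strategy fails only if $\inf Z<-x$ or $Z_1<\mu/2$. This has probability at most $2e^{-\mu^2/8}$. The maximizer fails with probability at least $(1-e^{-2})e^{-2\mu b}$. Comparing the two gives $b\ge\mu/32$.

If $0\le\mu\le7$, take $x=\eta=1$. The waiting strategy succeeds with probability at least a positive absolute constant. The maximizer succeeds with probability at most an absolute constant times $b$. So $b$ is bounded below by a positive absolute constant.
\end{proof}

The strategy in this proof serves a shareholder who wants to reach a goal slightly above the current surplus. Up to an absolute factor, such a shareholder holds as much capital as any strictly monotone preference can justify.

\section{Conclusions}\label{sec:con}

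We have shown that certain ruin in de Finetti's problem is not caused by risk neutrality. In a controlled jump-diffusion market with bounded positions and irreducible risk, it holds for every strategy that is undominated in the present value of dividends. In diffusion markets satisfying \eqref{eq:diff}, all such strategies also respect one capital ceiling. Its order is sharp, although the constant $83$ has not been optimized. We have not proved a pointwise ceiling in the presence of jumps. Markets with upward jumps or unbounded positions also lie outside our results.

\end{document}
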